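\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\title[A short proof for a predictor of the diffusion coefficient]{A short proof of the error bound for a predictor of the non-linear diffusion coefficient in parabolic SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short proof of the main theorem of Andersson, Avelin, Garino, Ilmonen and Viitasaari, which bounds the $L^p$ error of a predictor for $\sigma^2$ in the parabolic equation $Lu=\sigma(u)\dot W$ with Riesz-correlated noise. The statistic behind the predictor is a single Walsh integral, and one integration by parts shows that its kernel is close in $L^1$ to an indicator function. The argument also reaches the endpoint of their range of rates and removes their restriction on the Riesz exponent. For space-time white noise, we show by an example that their companion bound is too strong, and we prove a corrected one.
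\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In this article, we revisit the problem of recovering the function $\sigma$ from a solution of $Lu=\sigma(u)\dot W$. Here $L$ is a parabolic operator with variable coefficients, and the Gaussian noise $\dot W$ is white in time with spatial covariance $\|x-y\|^{-\beta}$. Andersson, Avelin, Garino, Ilmonen and Viitasaari~\cite{AAGIV} proposed the following predictor: apply a discretization of $L$ with mesh $h$ to the solution, integrate over a cylinder of size $\varepsilon$, and take a normalized conditional second moment. Their main result \cite[Theorem~2.1]{AAGIV} states that, for $\beta<1$ and $\varepsilon=h^{8/(12-\beta)}$, the $L^p$ error is $O(h^\kappa)$ for every $\kappa<2(2-\beta)/(12-\beta)$.

The solution theory for such equations is due to Walsh~\cite{Walsh} and Dalang~\cite{Dalang}; see~\cite{AV} for more general operators. On the statistical side, power variations are used in~\cite{BT} for additive noise and in~\cite{Chong,PT} for multiplicative noise. Estimation of the diffusivity from localized averages of the solution is studied in~\cite{AR,JR}. For the predictor considered here, the only analysis we know of is the one in~\cite{AAGIV}. It splits the statistic into a leading term and three remainders. These are estimated using bounds on third derivatives of the fundamental solution, a Gaussian lower bound, the factorization method, Bessel functions, and sums over annuli.

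Our proof needs none of these tools. We keep the statistic as one Walsh integral and show, by duality and the divergence theorem, that its kernel is close in $L^1$ to the indicator of the cylinder. The inequality $\int fg\le\|f\|_{L^1}\|g\|_{L^\infty}$ then gives the theorem. We use only the basic properties of the Walsh integral and textbook facts on the fundamental solution and its derivatives up to order two. No result of~\cite{AAGIV} is used. The same argument covers all $\beta<\min(2,d)$, as well as space-time white noise. In the latter case our bound is weaker than the one stated in \cite[Theorem~2.3]{AAGIV}, and we show that the stated bound does not hold.

Section~\ref{sec:main} defines the predictor and states the results, and Section~\ref{sec:prelim} collects the standard tools. The main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:white} contains the white noise example and is not needed for the main theorem.

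\section{An error bound for the predictor}\label{sec:main}

Fix $T>0$. The predictor at a time $t_0\le T$ uses the solution slightly after $t_0$, so we work up to time $T^*=T+2$. On $\R^d\times[0,T^*]$ we consider
\begin{equation}\label{eq:spde}
Lu=\sigma(u)\dot W,\qquad u(\cdot,0)=u_0,\qquad
L=\partial_t-\sum_{i,j=1}^d a_{ij}(x,t)\partial_i\partial_j-\sum_{i=1}^d b_i(x,t)\partial_i .
\end{equation}
The function $\sigma$ is Lipschitz, and $u_0$ is bounded and Lipschitz. The coefficients $a_{ij},b_i$ and their first order partial derivatives are bounded and continuous, and $(a_{ij})$ is uniformly elliptic. The noise has covariance $\delta(t-s)\gamma(x-y)$, where either
\[
\gamma(x)=\|x\|^{-\beta}\ \text{ with }\ 0<\beta<\min(2,d),\qquad\text{or}\qquad \gamma=\delta\ \text{ and }\ d=1 .
\]
In the second case we put $\beta=1$. With $*$ denoting convolution in space, the covariance form is
\[
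\langle f,g\rangle=\int_0^{T^*}\!\!\int_{\R^d}f(z,r)\,(\gamma*g)(z,r)\,dz\,dr .
\]
We write $\Gamma(y,s;z,r)$ for the fundamental solution of $L$, extended by zero to $s\le r$. The mild solution of \eqref{eq:spde} is $u=U+v$, where
\begin{equation}\label{eq:mild}
U(y,s)=\int_{\R^d}\Gamma(y,s;z,0)u_0(z)\,dz,\qquad
v(y,s)=\int_0^s\!\int_{\R^d}\Gamma(y,s;z,r)\sigma(u(z,r))\,W(dz,dr),
\end{equation}
and $U(\cdot,0)=u_0$.

We now recall the construction of~\cite{AAGIV}. For a mesh size $h\in(0,1]$, set
\[
\D_t^{h^2}g(y,s)=\frac{g(y,s+h^2)-g(y,s)}{h^2},\qquad
\D_i^hg(y,s)=\frac{g(y+he_i,s)-g(y,s)}{h},
\]
and
\[
L^h=\D_t^{h^2}-\sum_{i,j}a_{ij}\D_i^h\D_j^h\pm\sum_i b_i\D_i^h .
\]
The last sum has a plus sign in \cite[(3)]{AAGIV}, while the minus sign matches $L$. We allow both. Given $(x_0,t_0)\in\R^d\times[0,T]$ and $\varepsilon=h^\varrho$ with $\varrho\in(0,1)$, let $B$ be the closed ball of radius $\varepsilon$ about $x_0$, and let
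\[
I=[t_0,t_0+\varepsilon],\qquad Q=B\times I,\qquad I_r=I\cap[r-h^2,r].
\]
The normalization is
\begin{equation}\label{eq:A}
m^2=\langle A,A\rangle,\qquad A(z,r)=\frac1{h^2}\int_{I_r}\int_B\Gamma(y,s+h^2;z,r)\,dy\,ds,
\end{equation}
and the predictor is
\begin{equation}\label{eq:predictor}
\widehat\sigma^2_{\varepsilon,h}=\frac{\E[X^2\mid u(x_0,t_0)]}{m^2},\qquad X=\int_Q L^hv(y,s)\,dy\,ds .
\end{equation}
These are the definitions \cite[(5)--(7), (9)]{AAGIV}, where $h^2A$ is called $\widetilde A$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

\begin{theorem}\label{thm:main}
Let $\varrho\in(0,1)$ and $p\in[1,\infty)$. There is a constant $C$ such that, for all $h\in(0,1]$ and all $(x_0,t_0)\in\R^d\times[0,T]$,
\begin{equation}\label{eq:main}
\big\|\widehat\sigma^2_{\varepsilon,h}-\sigma^2(u(x_0,t_0))\big\|_p
\le C\Big(h^{\varrho(2-\beta)/4}+h^{1-\varrho}\log^2(e/h)\Big).
\end{equation}
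In particular, if $\varrho=\frac8{12-\beta}$, then the error is at most $Ch^\kappa$ for every $\kappa\le\frac{2(2-\beta)}{12-\beta}$.
\end{theorem}

\begin{remark}
The last assertion contains \cite[Theorem~2.1]{AAGIV}. The choice $\varrho=\frac4{6-\beta}$ gives the better bound $Ch^{(2-\beta)/(6-\beta)}\log^2(e/h)$. The constant depends only on $p,\varrho,\beta,d$, the Lipschitz constant of $\sigma$, and the remaining fixed data of the equation, namely $T$, $L$, $u_0$ and $\sigma(0)$.
\end{remark}

For space-time white noise, Theorem~\ref{thm:main} with $\varrho=4/5$ gives every exponent $\kappa<1/5$. In \cite[Theorem~2.3]{AAGIV}, every exponent $\kappa<2/9$ is asserted for $\varrho=8/9$. The next result shows that this assertion fails for $\kappa>1/9$, and that the power $h^{1-\varrho}$ in \eqref{eq:main} cannot be improved in general. It agrees with the positive bias of size $h/\varepsilon$ reported in \cite[Section~3.4]{AAGIV}.

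\begin{theorem}\label{thm:white}
Let $d=1$, $\gamma=\delta$, $L=\partial_t-\frac12\partial_x^2$, $\sigma\equiv1$ and $u_0=0$. There is a number $c>0$ such that, for every $\varrho\in(0,1)$ and every $(x_0,t_0)\in\R\times[0,T]$,
\[
\E\big[\widehat\sigma^2_{\varepsilon,h}\big]-1=(c+o(1))\,h^{1-\varrho}\qquad\text{as }h\to0 .
\]
\end{theorem}

\section{Preliminaries and auxiliary bounds}\label{sec:prelim}

We write $\lesssim$ for an inequality up to a constant that depends only on $p$, $\varrho$ and the data of the equation. The norms $\|\cdot\|_{L^q}$ are taken over $\R^d\times(0,T^*)$ unless another domain is shown. We abbreviate
\[
\ell=\log(e/h),\qquad \nu=\frac{2-\beta}4,\qquad S(z,r)=\sigma(u(z,r)),\qquad S_0=S(x_0,t_0),
\]
and note that $h\le\varepsilon\le1$.

\subsection{The noise and Walsh integrals}

The form $\langle\cdot,\cdot\rangle$ is symmetric. On non-negative functions it is increasing in each argument and satisfies
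\begin{equation}\label{eq:holder}
\langle f,g\rangle\le\|f\|_{L^1}\|\gamma*g\|_{L^\infty}.
\end{equation}
If two random fields satisfy $\|F_k(z,r)\|_{2p}\le f_k(z,r)$ for $k=1,2$, then the inequalities of Minkowski and Cauchy--Schwarz give
\begin{equation}\label{eq:mink}
\|\langle F_1,F_2\rangle\|_p\le\langle f_1,f_2\rangle .
\end{equation}

Let $(\F_t)$ be the filtration of the noise. Let $F$ be predictable, with $\|F(z,r)\|_{2p}\le f(z,r)$ and $\langle f,f\rangle<\infty$. The Walsh integral $W(F)=\int_0^{T^*}\!\int_{\R^d}F\,dW$ is the terminal value of a continuous martingale whose total quadratic variation is $\langle F,F\rangle$; see \cite[Chapter~2]{Walsh} and \cite{Dalang}. By the Burkholder--Davis--Gundy inequality and \eqref{eq:mink},
\begin{equation}\label{eq:bdg}
\|W(F)\|_{2p}^2\lesssim\langle f,f\rangle .
\end{equation}
If $F$ vanishes before time $t$, then
\begin{equation}\label{eq:iso}
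\E[W(F)\mid\F_t]=0,\qquad \E[W(F)^2\mid\F_t]=\E[\langle F,F\rangle\mid\F_t].
\end{equation}

\subsection{The fundamental solution}

The following classical facts hold for any uniformly parabolic $L$ of the form \eqref{eq:spde} with bounded H\"older continuous coefficients; see \cite[Chapter~IV, \S\S11--14]{LSU} and \cite[Chapters~1, 2 and~9]{Friedman}. For $s>r$, the function $\Gamma(y,s;z,r)$ is a non-negative classical solution of $L\Gamma=0$ in $(y,s)$, and $\int\Gamma(y,s;z,r)\,dz=1$. Moreover,
\begin{equation}\label{eq:gauss}
|\partial_s^k\partial_y^\alpha\Gamma(y,s;z,r)|\lesssim (s-r)^{-k-|\alpha|/2}\,G_{s-r}(y-z),\qquad 2k+|\alpha|\le2,
\end{equation}
where $G_\tau$ is the centered Gaussian density with covariance $c_0\tau\,\mathrm{Id}$, for some fixed $c_0>0$. Finally, $\Gamma$ solves the Cauchy problem. That is, for bounded continuous $\varphi$, the integral $\int\Gamma(y,s;z,r)\varphi(z)\,dz$ tends to $\varphi(y)$ as $s\downarrow r$, and for $f\in C_c^\infty(\R^d\times(0,T^*))$, the potential
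\begin{equation}\label{eq:potential}
w(y,s)=\int_0^s\!\int_{\R^d}\Gamma(y,s;z,r)f(z,r)\,dz\,dr
\end{equation}
is a classical solution of $Lw=f$.

The kernel $\gamma$ is homogeneous of degree $-\beta$, and it is the sum of a finite measure and a bounded function. Hence, by scaling,
\begin{equation}\label{eq:scaling}
\gamma*G_\tau\lesssim\tau^{-\beta/2},\qquad \gamma*\I_B\lesssim\varepsilon^{d-\beta}.
\end{equation}

\subsection{Moment bounds}

By \eqref{eq:bdg}, \eqref{eq:gauss} and \eqref{eq:scaling}, the map $u\mapsto U+v$ defined by \eqref{eq:mild} is Lipschitz for the norm $\sup_{y,s}e^{-\lambda s}\|u(y,s)\|_{2p}$, with constant $\lesssim(\int_0^\infty e^{-2\lambda\tau}\tau^{-\beta/2}d\tau)^{1/2}$. It is therefore a contraction for large $\lambda$. This is the usual construction of the solution (see~\cite{AV,Dalang}), and it gives
\begin{equation}\label{eq:moments}
\sup_{z,r}\|S(z,r)\|_{2p}\lesssim1 .
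\end{equation}
We also need a version of the well-known H\"older estimate, which for the heat equation can be found in~\cite{SS,Walsh}.

\begin{lemma}\label{lem:increment}
For $(x,t)\in Q$ we have $\|S(x,t)-S_0\|_{2p}\lesssim\varepsilon^\nu$.
\end{lemma}

\begin{proof}
As $\sigma$ is Lipschitz, it suffices to bound the increments of $U$ and $v$. The derivatives of $\Gamma$ in $(y,s)$ integrate to zero in $z$. In the formulas for $\nabla U(y,s)$ and $\partial_sU(y,s)$ we may therefore replace $u_0(z)$ by $u_0(z)-u_0(y)$. Then \eqref{eq:gauss} gives $\|\nabla U\|\lesssim1$ and $|\partial_sU|\lesssim s^{-1/2}$, so $|U(x,t)-U(x_0,t_0)|\lesssim\varepsilon^{1/2}\le\varepsilon^\nu$.

Next, $v(x,t)-v(x_0,t_0)=W(gS)$ with $g(z,r)=\Gamma(x,t;z,r)-\Gamma(x_0,t_0;z,r)$. For $r>t_0-\varepsilon$, we treat the two terms of $g$ separately. For $\tau=t_0-r\ge\varepsilon$, we integrate \eqref{eq:gauss} along the segment $(x_\theta,t_\theta)$ from $(x_0,t_0)$ to $(x,t)$ and get
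\[
|g(z,r)|\lesssim\frac\varepsilon\tau\int_0^1G_{t_\theta-r}(x_\theta-z)\,d\theta,\qquad\text{where } t_\theta-r\ge\tau .
\]
Now \eqref{eq:bdg}, \eqref{eq:scaling} and \eqref{eq:moments} yield
\[
\|W(gS)\|_{2p}^2\lesssim\int_0^{2\varepsilon}\tau^{-\beta/2}\,d\tau+\int_\varepsilon^\infty\frac{\varepsilon^2}{\tau^2}\,\tau^{-\beta/2}\,d\tau\lesssim\varepsilon^{1-\beta/2}=\varepsilon^{2\nu}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The idea of the proof}

The stochastic Fubini theorem \cite[Theorem~2.6]{Walsh} gives
\begin{equation}\label{eq:K}
X=W(KS),\qquad K(z,r)=\int_Q L^h\Gamma(y,s;z,r)\,dy\,ds,
\end{equation}
where $L^h$ acts on $(y,s)$. Its integrability hypothesis follows from \eqref{eq:moments}, because $\langle\Gamma(y,s;\cdot),\Gamma(y,s;\cdot)\rangle$ is bounded in $(y,s)$ by \eqref{eq:gauss} and \eqref{eq:scaling}.

With $L$ in place of $L^h$, the kernel $K$ would formally be $\I_Q$. This is the heuristic of \cite[Section~5.1]{AAGIV}. We turn it into a proof by testing $K-\I_Q$ against a bounded function $f$. The result is $\int_Q(L^h-L)w$, where $Lw=f$, and the divergence theorem reduces the main part of this integral to a small flux through the boundary of $Q$. Duality arguments of this kind, and the averaging operators used below, are standard in numerical analysis; see, e.g., \cite{JS}.

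\subsection{Decomposition and proof of Theorem~\ref{thm:main}}

We need two deterministic estimates, which are proved in Sections~\ref{sec:K} and~\ref{sec:A}.

\begin{proposition}\label{prop:K}
We have $\gamma*|K|\lesssim\ell\,\varepsilon^{d-\beta}$ and $\|K-\I_Q\|_{L^1}\lesssim\varepsilon^d(h\ell+\varepsilon)$.
\end{proposition}

\begin{proposition}\label{prop:A}
We have $\gamma*A\lesssim\varepsilon^{d-\beta}$, $\|A-\I_Q\|_{L^1}\lesssim\varepsilon^dh$, and $m^2\gtrsim\varepsilon^{2d+1-\beta}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_-=K\I_{\{r<t_0\}}$ and $K_+=K-K_-$. The variable $W(K_-S)$ is $\F_{t_0}$-measurable, so \eqref{eq:iso} gives
\[
\E[X^2\mid\F_{t_0}]=W(K_-S)^2+\E[\langle K_+S,K_+S\rangle\mid\F_{t_0}].
\]
Since $u(x_0,t_0)$ is also $\F_{t_0}$-measurable, $m^2(\widehat\sigma^2_{\varepsilon,h}-S_0^2)$ is the conditional expectation, given $u(x_0,t_0)$, of $W(K_-S)^2+\langle K_+S,K_+S\rangle-S_0^2\langle A,A\rangle$. By telescoping, this variable equals
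\begin{multline*}
W(K_-S)^2+\big\langle(K_+-\I_Q)S,(K_++\I_Q)S\big\rangle\\
+\big\langle\I_Q(S-S_0),\I_Q(S+S_0)\big\rangle+S_0^2\,\langle\I_Q-A,\I_Q+A\rangle .
\end{multline*}
Both $|K_-|$ and $|K_+-\I_Q|$ are at most $|K-\I_Q|$, and conditional expectation is a contraction in $L^p$. Hence \eqref{eq:mink}, \eqref{eq:bdg}, \eqref{eq:moments} and Lemma~\ref{lem:increment} give
\[
m^2\big\|\widehat\sigma^2_{\varepsilon,h}-S_0^2\big\|_p
\lesssim\langle|K-\I_Q|,|K|+\I_Q\rangle+\varepsilon^\nu\langle\I_Q,\I_Q\rangle+\langle|A-\I_Q|,A+\I_Q\rangle .
\]
We apply \eqref{eq:holder} to each term. By \eqref{eq:scaling} and the two propositions,
\[
\big\|\widehat\sigma^2_{\varepsilon,h}-S_0^2\big\|_p
\lesssim\frac{\varepsilon^{d-\beta}}{\varepsilon^{2d+1-\beta}}\Big(\ell\,\varepsilon^d(h\ell+\varepsilon)+\varepsilon^{\nu+d+1}+\varepsilon^dh\Big)
\lesssim\frac h\varepsilon\,\ell^2+\ell\varepsilon+\varepsilon^\nu .
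\]
As $\varepsilon=h^\varrho$, we have $\ell\varepsilon\lesssim\varepsilon^{1/2}\le\varepsilon^\nu$, and \eqref{eq:main} follows. For $\varrho=\frac8{12-\beta}$,
\[
\varrho\nu=\frac{4-2\beta}{12-\beta}<\frac{4-\beta}{12-\beta}=1-\varrho ,
\]
so the first term in \eqref{eq:main} dominates.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:K}}\label{sec:K}

Define the averaging operators
\[
\M_tg(y,s)=\int_0^1g(y,s+\theta h^2)\,d\theta,\qquad \M_ig(y,s)=\int_0^1g(y+\theta he_i,s)\,d\theta .
\]
They commute with derivatives, and $\D_t^{h^2}=\M_t\partial_t$ and $\D_i^h=\M_i\partial_i$. We also note that, since $a_{ij}$ and $\partial_ia_{ij}$ are bounded, the divergence theorem gives
\begin{equation}\label{eq:flux}
\Big|\int_Ba_{ij}(y,s)\,\partial_ig(y)\,dy\Big|\lesssim\varepsilon^{d-1}\sup_B|g|,\qquad g\in C^1(B).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
Let $\tau=s-r$. We claim that
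\[
|L^h\Gamma(y,s;z,r)|\lesssim\frac{q_\tau(z-y)}{h^2+|\tau|},
\]
where $q_\tau$ is a probability density depending only on $\tau$ and $h$. For $\tau\le-h^2$ the left side vanishes. For $|\tau|\le h^2$, the function $L^h\Gamma$ is a finite sum of translates of $\Gamma$ with coefficients $O(h^{-2})$. For $\tau>h^2$, each difference quotient in $L^h\Gamma$ is an average of translates of $\partial_s\Gamma$, $\partial_i\partial_j\Gamma$ or $\partial_i\Gamma$, taken at times no earlier than $s$. In the last two cases \eqref{eq:gauss} gives the claim, with $q_\tau$ a mixture of translated Gaussian densities. It follows that $K\in L^1$ and, by \eqref{eq:scaling}, that
\[
\gamma*|K(\cdot,r)|\lesssim\int_I\frac{\gamma*\I_B*q_{s-r}}{h^2+|s-r|}\,ds\lesssim\ell\,\varepsilon^{d-\beta}.
\]

For the second bound, take $f\in C_c^\infty(\R^d\times(0,T^*))$ with $|f|\le1$, and let $w$ be its potential \eqref{eq:potential}. By Fubini's theorem and $Lw=f$,
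\begin{equation}\label{eq:duality}
\iint(K-\I_Q)f=\int_Q(L^h-L)w,
\end{equation}
where
\begin{equation}\label{eq:three}
(L^h-L)w=\partial_t(\M_tw-w)-\sum_{i,j}a_{ij}\,\partial_i(\M_i\M_j\partial_jw-\partial_jw)+\sum_ib_i(\partial_iw\pm\M_i\partial_iw).
\end{equation}
In \eqref{eq:potential}, an increment of $\Gamma$ or $\partial_j\Gamma$ can be bounded either term by term or by integrating one more derivative. Thus, for $s\in I$, $\|\xi\|\le2h$ and $0\le\zeta\le h^2$, the bounds \eqref{eq:gauss} give
\begin{align*}
|w(y,s+\zeta)-w(y,s)|&\lesssim h^2+\int_0^{T^*}\min(1,h^2/\tau)\,d\tau\lesssim h^2\ell,\\
|\partial_jw(y+\xi,s)-\partial_jw(y,s)|&\lesssim\int_0^{T^*}\min(\tau^{-1/2},h/\tau)\,d\tau\lesssim h\ell,\\
|\partial_jw(y,s)|&\lesssim\int_0^{T^*}\tau^{-1/2}\,d\tau\lesssim1 .
\end{align*}
The three expressions in parentheses on the right of \eqref{eq:three} are therefore $O(h^2\ell)$, $O(h\ell)$ and $O(1)$, respectively. We integrate \eqref{eq:three} over $Q$, using the fundamental theorem of calculus for the first term and \eqref{eq:flux} for the second. This gives
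\[
\Big|\int_Q(L^h-L)w\Big|\lesssim\varepsilon^d\cdot h^2\ell+\varepsilon\cdot\varepsilon^{d-1}h\ell+\varepsilon^{d+1}\lesssim\varepsilon^d(h\ell+\varepsilon).
\]
The supremum of the left side of \eqref{eq:duality} over all such $f$ is $\|K-\I_Q\|_{L^1}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:A}}\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Let $\chi(r)=|I_r|/h^2$. Then $0\le\chi\le1$, $\int\chi=\varepsilon$, the support of $\chi$ has length at most $2\varepsilon$, and $\chi=\I_I$ outside two intervals of length $h^2$. By \eqref{eq:A}, $A(\cdot,r)$ is $\chi(r)$ times an average of the functions
\[
\Phi(z)=\int_B\Gamma(y,t;z,r)\,dy,\qquad r<t\le r+h^2 .
\]
Since $\Phi\lesssim\I_B*G_{t-r}$, the first bound follows from \eqref{eq:scaling}.

For the second, take $\varphi\in C_c^\infty(\R^d)$ with $|\varphi|\le1$, and let $P(y,s)=\int\Gamma(y,s;z,r)\varphi(z)\,dz$. For $s>r$ we have $LP=0$ and $|\partial_jP|\lesssim(s-r)^{-1/2}$. Hence \eqref{eq:flux} gives $|\frac d{ds}\int_BP(y,s)\,dy|\lesssim\varepsilon^{d-1}(s-r)^{-1/2}$, and so
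\[
\Big|\int(\Phi-\I_B)\varphi\Big|=\Big|\int_B\big(P(y,t)-\varphi(y)\big)\,dy\Big|\lesssim\varepsilon^{d-1}h .
\]
Thus $\|\Phi-\I_B\|_{L^1(\R^d)}\lesssim\varepsilon^{d-1}h$, and
\[
\|A-\I_Q\|_{L^1}\lesssim\varepsilon^{d-1}h\int\chi+\varepsilon^d\int|\chi-\I_I|\lesssim\varepsilon^dh .
\]

For the third, let $B'$ be the ball of radius $R\varepsilon$ about $x_0$. As $t-r\le\varepsilon^2$, the bound \eqref{eq:gauss} lets us fix the constant $R$ so that the probability density $\Gamma(y,t;\cdot,r)$ gives mass at least $1/2$ to $B'$ for all $y\in B$. Then $\int_{B'}A(z,r)\,dz\ge\chi(r)|B|/2$. Every $g\ge0$ satisfies $\int g\,(\gamma*g)\ge(2R\varepsilon)^{-\beta}(\int_{B'}g)^2$. For the Riesz kernel this holds because $B'$ has diameter $2R\varepsilon$, and for $\gamma=\delta$ it is the Cauchy--Schwarz inequality. Therefore
\[
m^2\gtrsim\varepsilon^{2d-\beta}\int\chi^2\ge\varepsilon^{2d-\beta}\,\frac{(\int\chi)^2}{2\varepsilon}=\frac12\,\varepsilon^{2d+1-\beta}.\qedhere
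\]
\end{proof}

\section{Proof of Theorem~\ref{thm:white}}\label{sec:white}

In this section the data are those of Theorem~\ref{thm:white}. The form $\langle\cdot,\cdot\rangle$ is then the inner product of $L^2$, and \eqref{eq:K} gives $\E[\widehat\sigma^2_{\varepsilon,h}]=\langle K,K\rangle/\langle A,A\rangle$. The bias arises because $K$ and $A$ smooth out the endpoints of $B$ by different amounts.

\begin{proof}[Proof of Theorem~\ref{thm:white}]
For an integrable random variable $Y$, put $\psi_Y(z,r)=\I_I(r)\,\mathbb P(z-hY\in B)$. If $Y$ and $Z$ are independent, then, since $\varepsilon/h\to\infty$,
\begin{equation}\label{eq:overlap}
\langle\psi_Y,\psi_Z\rangle=\varepsilon\,\E\big[(2\varepsilon-h|Y-Z|)_+\big]=2\varepsilon^2-\varepsilon h\big(\E|Y-Z|+o(1)\big).
\end{equation}
Now let $Y=\sqrt{\Theta_1}\,N$ and $Z=\Theta_2+\Theta_3$, where $N$ is standard normal, the $\Theta_k$ are uniform on $[0,1]$, and all four are independent. We claim that
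\begin{equation}\label{eq:profiles}
\|A-\psi_Y\|_{L^2}+\|K-\psi_Z\|_{L^2}\lesssim h\sqrt\varepsilon .
\end{equation}
By \eqref{eq:A}, $A(\cdot,r)=\psi_Y(\cdot,r)$ for $r$ outside two intervals of length $h^2$. For every $r$, both functions have squared $L^2(\R)$ norm at most $2\varepsilon$. This bounds the first term.

For the second, let $w$ be the potential of $f\in C_c^\infty(\R\times(0,T^*))$. Since $\frac12\partial_x^2w=\partial_tw-f$, we have $L^hw=\M_1^2f+\partial_t(\M_tw-\M_1^2w)$. Also $\int_Q\M_1^2f=\iint\psi_Zf$. Hence
\[
\iint(K-\psi_Z)f=\int_B\Big[(\M_tw-\M_1^2w)(y,s)\Big]_{s=t_0}^{s=t_0+\varepsilon}dy .
\]
Multiplying $Lw=f$ by $\partial_tw$ and integrating gives the energy estimate
\[
\|\partial_tw\|_{L^2}+\sup_s\|\partial_xw(\cdot,s)\|_{L^2(\R)}\lesssim\|f\|_{L^2}.
\]
At each time $s\in I$, both $\M_tw-w$ and $\M_1^2w-w$ therefore have $L^2(\R)$ norm $\lesssim h\|f\|_{L^2}$. The Cauchy--Schwarz inequality on $B$ gives $|\iint(K-\psi_Z)f|\lesssim h\sqrt\varepsilon\,\|f\|_{L^2}$, which proves \eqref{eq:profiles}.

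The functions $\psi_Y$ and $\psi_Z$ have $L^2$ norm $O(\varepsilon)$. Replacing $A$ by $\psi_Y$ and $K$ by $\psi_Z$ thus changes their inner products by $O(h\varepsilon^{3/2})=o(\varepsilon h)$. With primes denoting independent copies, \eqref{eq:overlap} yields
\[
\frac{\langle K,K\rangle}{\langle A,A\rangle}=1+(c+o(1))\frac h\varepsilon,\qquad c=\frac{\E|Y-Y'|-\E|Z-Z'|}2 .
\]
Finally $c>0$, because $\E|Z-Z'|\le(\E(Z-Z')^2)^{1/2}=3^{-1/2}<0.58$, whereas
\[
\E|Y-Y'|=\sqrt{2/\pi}\;\E\sqrt{\Theta_1+\Theta_1'}=\sqrt{2/\pi}\cdot\tfrac4{15}\,(2^{5/2}-2)\in(0.77,0.78).\qedhere
\]
\end{proof}

\begin{remark}
In \cite[Section~5.2]{AAGIV}, the statistic $X$ is split into $W(AS)$ and $W((K-A)S)$, and the two parts are treated as uncorrelated. In the example above their covariance is
\[
\langle A,K-A\rangle=-\varepsilon h\big(\E|Y-Z|-\E|Y-Y'|+o(1)\big).
\]
This has exact order $m^2h/\varepsilon$, since $\E|Y-Z|\ge\E Z-\E Y=1$. The proof of Theorem~\ref{thm:main} does not use this orthogonality.
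\end{remark}

\begin{thebibliography}{99}

\bibitem{AR}
R.~Altmeyer and M.~Rei{\ss}, \emph{Nonparametric estimation for linear SPDEs from local measurements}, Ann. Appl. Probab. \textbf{31} (2021), 1--38.

\bibitem{AAGIV}
M.~Andersson, B.~Avelin, V.~Garino, P.~Ilmonen and L.~Viitasaari, \emph{Non-parametric estimation of non-linear diffusion coefficient in parabolic SPDEs}, arXiv:2509.12921 (2025).

\bibitem{AV}
B.~Avelin and L.~Viitasaari, \emph{Remarks on existence and uniqueness of the solution for stochastic partial differential equations}, arXiv:2104.07340 (2021).

\bibitem{BT}
M.~Bibinger and M.~Trabs, \emph{Volatility estimation for stochastic PDEs using high-frequency observations}, Stochastic Process. Appl. \textbf{130} (2020), 3005--3052.

\bibitem{Chong}
C.~Chong, \emph{High-frequency analysis of parabolic stochastic PDEs with multiplicative noise}, arXiv:1908.04145 (2019).

\bibitem{Dalang}
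R.~C.~Dalang, \emph{Extending the martingale measure stochastic integral with applications to spatially homogeneous s.p.d.e.'s}, Electron. J. Probab. \textbf{4} (1999), no.~6, 29~pp.

\bibitem{Friedman}
A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, Englewood Cliffs, NJ, 1964.

\bibitem{JR}
J.~Jan\'ak and M.~Rei{\ss}, \emph{Parameter estimation for the stochastic heat equation with multiplicative noise from local measurements}, Stochastic Process. Appl. \textbf{175} (2024), 104385.

\bibitem{JS}
B.~S.~Jovanovi\'c and E.~S\"uli, \emph{Analysis of Finite Difference Schemes}, Springer, London, 2014.

\bibitem{LSU}
O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Transl. Math. Monogr. 23, Amer. Math. Soc., Providence, RI, 1968.

\bibitem{PT}
J.~Posp\'{\i}\v{s}il and R.~Tribe, \emph{Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise}, Stoch. Anal. Appl. \textbf{25} (2007), 593--611.

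\bibitem{SS}
M.~Sanz-Sol\'e and M.~Sarr\`a, \emph{H\"older continuity for the stochastic heat equation with spatially correlated noise}, Seminar on Stochastic Analysis, Random Fields and Applications III, Birkh\"auser, Basel, 2002, 259--268.

\bibitem{Walsh}
J.~B.~Walsh, \emph{An introduction to stochastic partial differential equations}, \'Ecole d'\'et\'e de probabilit\'es de Saint-Flour XIV--1984, Lecture Notes in Math. 1180, Springer, Berlin, 1986, 265--439.

\end{thebibliography}

\end{document}
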